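# Estimable Causal Effects with Continuous Exposures: An Exact Link between Consistency and Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identified causal effect is usually expected to be learnable from a large enough sample. With a continuous exposure, this can fail even when every confounder is measured. In this paper, we determine which functionals of the exposure-response function are estimable, meaning that some estimator is consistent at each fixed distribution. We assume unconfoundedness, strict overlap, and bounded potential outcomes with bounded continuous derivatives, but no smoothness in the covariates. Suppose the generalized propensity score has a given modulus of continuity in the exposure. We prove that the smallest asymptotic error any estimator can guarantee is exactly half of the worst bias that survives in the corresponding Rosenbaum-type sensitivity analysis as $\Gamma$ decreases to 1. Thus, a functional is estimable if and only if its sensitivity bounds always collapse. Without further restrictions on the curve, the average causal derivative effect is estimable if and only if the modulus is Lipschitz. In that case, the matching estimator of Bong and Lee, with a suitable caliper, is consistent for every covariate density in every dimension. If the generalized propensity score may be unbounded, even the mean outcome at a single exposure level is not estimable.

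## 1. Introduction

An observational study is usually examined in two separate steps. The first asks whether the effect of interest can be estimated when all confounders are measured. The second, a sensitivity analysis, asks how much the answer could change if one were missed. This paper shows that, for a continuous exposure and without smoothness assumptions on the covariates, the second step determines the answer to the first.

The exposure-response function (ERF) is identified under weak unconfoundedness and overlap (Hirano and Imbens, 2004). Bong and Lee (2023) studied its derivative at a chosen level, the average causal derivative effect (ACDE). They proposed a matching estimator that needs no model for the generalized propensity score (GPS), a data-driven choice of its caliper, and a sensitivity analysis. Their consistency theorem assumes, among other things, that the outcome regression is Lipschitz in the covariates. Doubly robust and higher-order methods for the ERF and its derivative rely instead on nuisance estimators of sufficient accuracy or on Hölder classes (Kennedy et al., 2017; Bonvini and Kennedy, 2022; Zhang and Chen, 2025). With a binary exposure, consistency needs no such condition, because the universally consistent regression estimators of Stone (1977) can simply be averaged. It is natural to expect the same for the ACDE.

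The known impossibility results do not settle this question. Robins and Ritov (1997) ruled out *uniformly* consistent estimation of a counterfactual mean, using distributions that change with the sample size; see also Aronow et al. (2021). Shah and Peters (2020) proved a related result for testing conditional independence. Sutherland (2026), the closest earlier work on the negative side, gave a negative answer to the pointwise version of that testing problem. These obstacles are already present for the average treatment effect, which nevertheless has a consistent estimator. Le Cam and Schwartz (1960) gave an abstract topological criterion for consistency, and Maclaren and Nicholson (2019) argued that causal estimands need stability in addition to identification. However, a regression derivative is unstable and still has a consistent estimator in a randomized experiment. We know of no previous characterization of the functionals of the ERF that remain estimable in an observational study.

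We give such a characterization as an exact identity. It holds for every real functional on every class of continuously differentiable curves, under the assumptions of Section 2. The following three numbers are equal:

- twice the smallest asymptotic error that an estimator can guarantee when there is no hidden bias;
- the worst bias left by a sensitivity analysis as $\Gamma\downarrow1$;
- the largest jump of the functional, in the norm that describes how the GPS varies with the exposure.

The sensitivity model of Bong and Lee corresponds to a bounded GPS, and the dose model of Rosenbaum (1989) corresponds to a Lipschitz GPS. As a consequence, the assumptions that identify the ACDE do not make it estimable, by matching with a data-driven caliper or by any other method. A GPS that is Lipschitz in the exposure restores estimability, and no weaker modulus does.

The remainder is organized as follows. Section 2 sets out the assumptions, and Section 3 describes a matching estimator of the whole curve. Section 4 states the identity and compares observational studies with experiments. Section 5 applies it to local causal effects, and Section 6 concludes. All proofs are in the supplementary materials.

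## 2. Notation and Causal Framework

We observe $N$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$, with covariates $X\in\mathbb R^d$ and exposure $Z\in[0,1]$. Let $Y(z)$ be the potential outcome at level $z$. The GPS $e(z,x)$ is the conditional density of $Z$ given $X=x$. Write
$$\mu(z,x)=\mathbb E[Y(z)\mid X=x],\qquad \theta(z)=\mathbb E[Y(z)].$$

**Assumption 1 (Consistency).** $Y=Y(Z)$.

**Assumption 2 (Weak Unconfoundedness).** $Y(z)\perp\!\!\!\perp Z\mid X$ for every $z$.

**Assumption 3 (Strict Overlap).** There is $\zeta>0$ with $e(z,x)\ge\zeta$ for all $z$ and $x$.

**Assumption 4 (Smoothness).** The curve $Y(\cdot)$ is continuously differentiable, and there is $L<\infty$ with $|Y(z)|\le L$ and $|Y'(z)|\le L$ for all $z$.

The curves $\mu(\cdot,x)$ and $\theta$ inherit the properties in Assumption 4. Applying Assumption 2 at rational levels and using continuity gives
$$\mathbb E[Y\mid Z,X]=\mu(Z,X).\tag{1}$$
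Hence the law $P$ of the observed data identifies the ERF $\theta=\theta_P$, and also the ACDE $\delta(z_0)=\theta'(z_0)$ at any $z_0\in(0,1)$.

These are the assumptions of Bong and Lee (2023), with bounded outcomes and with weak unconfoundedness in place of its local version. The latter change is immaterial. Our positive results use unconfoundedness only through (1), and our counterexamples satisfy $Y(\cdot)\perp\!\!\!\perp Z\mid X$.

A *modulus* is a nondecreasing concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It may jump at zero, and it always satisfies $\omega(t)\ge t$. Define
$$\|g\|_\omega=\sup_z|g(z)|+\sup_{z\ne z'}\frac{|g(z)-g(z')|}{\omega(|z-z'|)}.$$
This norm satisfies $\|fg\|_\omega\le\|f\|_\omega\|g\|_\omega$. We write $\|g\|_1=\int_0^1|g|$.

**Assumption 5 (Regularity in the Exposure).** There is $M<\infty$ with $\|e(\cdot,x)\|_\omega\le M$ for all $x$.

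For $\omega(t)=\mathbb I(t>0)$, this says only that the GPS is bounded. For $\omega(t)=t^\alpha$ it is a Hölder condition, and for $\omega(t)=t$ it is a Lipschitz condition.

Let $\Theta\subset C^1[0,1]$ be any nonempty class of curves, representing prior knowledge about the ERF. An *estimand* is any map $T:\Theta\to\mathbb R$. Let $\mathcal P_*(\Theta)$ be the set of laws satisfying Assumptions 1–4 with $\theta_P\in\Theta$. Let $\mathcal P_\omega(\Theta)$ be the subset that also satisfies Assumption 5. The constants $\zeta,L,M$ may depend on the law. The distribution of $X$ is arbitrary, and $e$ and $\mu$ need only be measurable in $x$.

The *asymptotic error* of a sequence of estimators $\hat T=(\hat T_N)$ at $P$ is
$$\operatorname{err}(\hat T,P)=\inf\bigl\{r\geq0:P^N(|\hat T_N-T(\theta_P)|>r)\to0\bigr\},$$
with $\inf\emptyset=\infty$. For a model $\mathcal P$, put
$$R(T,\mathcal P)=\inf_{\hat T}\sup_{P\in\mathcal P}\operatorname{err}(\hat T,P).$$
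The limit in $N$ is taken with $P$ fixed, so no uniformity or rate is required. We call $T$ *estimable* over $\mathcal P$ if some $\hat T$ is consistent at every $P\in\mathcal P$.

## 3. Matching Framework

We first estimate the whole curve by coarsened exact matching (Iacus et al., 2012). Fix nested Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathbb R^d$ that together generate the Borel $\sigma$-field, where $\Pi_K$ has at most $K$ cells.

> **Algorithm 1.** A Matching Algorithm for the Exposure-Response Function
>
> **Input:** The data and an integer $K$. **Output:** A curve $\hat\theta$.
>
> (a) Divide $[0,1]$ into consecutive blocks $\mathcal Z_0,\dots,\mathcal Z_K$ of equal length.
>
> (b) For each individual $i$ and block $j$, match $i$ to everyone in the same cell of $\Pi_K$ whose exposure lies in $\mathcal Z_j$. Let $\hat Y_{ij}$ be the mean outcome of these matches, or 0 if there are none.
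>
> (c) Put $\hat\theta_j=N^{-1}\sum_i\hat Y_{ij}$, and let $\hat\theta$ interpolate the points $(j/K,\hat\theta_j)$ linearly.

**Theorem 1 (Convergence of the Matched Curve).** Suppose Assumptions 1–4 hold, $K\to\infty$, and $K^6/N\to0$. Then $\|\hat\theta-\theta\|_1\xrightarrow{p}0$. If Assumption 5 also holds, then $\|\hat\theta-\theta\|_\omega\xrightarrow{p}0$.

The algorithm does not use $\omega$, yet it converges in whichever of these norms controls the GPS. The next section shows that nothing more about the curve can be learned.

## 4. Sensitivity Analysis and Estimability

### 4.1. Sensitivity Analysis

An *explanation* of $P$ is a joint law of $(X,U,Z,Y(\cdot))$, with $U$ an unmeasured random vector, that has three properties:

- the observed data have law $P$;
- Assumptions 1–4 hold with $(X,U)$ in place of $X$;
- the ERF $\tilde\theta$ belongs to $\Theta$.

Let $\tilde e(z,x,u)$ and $\tilde\mu(z,x,u)$ be its GPS and outcome regression. The sensitivity model requires, for all arguments,
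$$\frac{\tilde e(z,x,u)\,\tilde e(z',x,u')}{\tilde e(z',x,u)\,\tilde e(z,x,u')}\le\Gamma^{\omega(|z-z'|)},\qquad\|\tilde\mu(\cdot,x,u)-\tilde\theta\|_\omega\le\Lambda.\tag{2}$$

For $\omega(t)=\mathbb I(t>0)$, the first inequality is the extension of Rosenbaum (1987) proposed by Bong and Lee, imposed on the whole exposure range. The second then follows from any fixed bound on the potential outcomes. For $\omega(t)=t$, the first inequality is the odds ratio bound of Rosenbaum's (1989) dose model, which Zhang (2025) applied to the average derivative effect. The use of a second parameter for the outcome follows Gastwirth et al. (1998).

Let $\operatorname{bias}_{\Gamma,\Lambda}(P)$ be the supremum of $|T(\tilde\theta)-T(\theta_P)|$ over explanations satisfying (2), or 0 if there are none. This is the distance from $T(\theta_P)$ to the farther of its two sharp sensitivity bounds. Define
$$S_\omega(T)=\sup_{P\in\mathcal P_\omega(\Theta)}\ \sup_{\Lambda<\infty}\ \lim_{\Gamma\downarrow1}\operatorname{bias}_{\Gamma,\Lambda}(P).$$
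Thus $S_\omega(T)=0$ means that the bounds always collapse to $T(\theta_P)$. Finally, the *jump* of $T$ is
$$J_\omega(T)=\sup_{\theta\in\Theta}\ \lim_{r\downarrow0}\ \sup\bigl\{|T(\vartheta)-T(\theta)|:\vartheta\in\Theta,\ \|\vartheta-\theta\|_\omega\le r\bigr\}.$$

### 4.2. The Main Identity

**Theorem 2 (Estimability and Sensitivity).** For every modulus $\omega$, class $\Theta$, and estimand $T$,
$$2R\bigl(T,\mathcal P_\omega(\Theta)\bigr)=S_\omega(T)=J_\omega(T)\in[0,\infty],$$
and a function of $\hat\theta$ attains the infimum in $R$. In particular, the following are equivalent:

(a) $T$ is estimable over $\mathcal P_\omega(\Theta)$.

(b) The sensitivity bounds under (2) collapse to $T(\theta_P)$ as $\Gamma\downarrow1$, for every $P\in\mathcal P_\omega(\Theta)$ and every $\Lambda$.

(c) $T$ is continuous on $\Theta$ in the norm $\|\cdot\|_\omega$.

The value of $R$ is unchanged if $X$ is known to be uniform on $[0,1]^d$ with $e$ and $\mu$ jointly continuous. It is also unchanged if $X$ is known to be standard normal with $e$ and $\mu$ infinitely differentiable in $x$.

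The model $\mathcal P_\omega(\Theta)$ contains no unmeasured confounding, so the role of $\Gamma$ deserves comment. Within a matched cell, the remaining variation in $X$ behaves like a weak hidden confounder. Its influence vanishes as the cells shrink, but at an unknown speed. Conversely, a weak hidden confounder can be written into the distant digits of a measured covariate, where a sample of a given size cannot find it.

The latter device, for one sample size, goes back to Robins and Ritov (1997) and Shah and Peters (2020). We combine it with paired perturbations of the two nuisance functions, as in Robins et al. (2009), and with a stagewise construction of one fixed law, as in Devroye (1982). Our construction leaves the true ERF exactly unchanged while it imitates a sequence of prescribed curves exactly. This is why no condition on $\Theta$ or $T$ is needed.

### 4.3. Overlap Alone and Randomized Experiments

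Without Assumption 5, the relevant sensitivity model limits hidden bias on average, in the spirit of Jin et al. (2022):
$$\mathbb E\int_0^1|\tilde e(z,X,U)-e(z,X)|\,dz\le\varepsilon,\qquad|\tilde\mu-\tilde\theta|\le\Lambda.\tag{3}$$
Define $S_*(T)$ as above, using $\mathcal P_*(\Theta)$, model (3), and the limit $\varepsilon\downarrow0$. Define $J_*(T)$ using $\|\cdot\|_1$.

**Theorem 3 (Estimability under Overlap Alone).** If $\Theta$ is uniformly bounded, then for every estimand $T$,
$$2R\bigl(T,\mathcal P_*(\Theta)\bigr)=S_*(T)=J_*(T),$$
and the infimum in $R$ is attained. In particular, $T$ is estimable under Assumptions 1–4 if and only if it is continuous on $\Theta$ in $\|\cdot\|_1$.

For example, take $\Theta=\{\theta\in C^1:|\theta|\le1\}$ and $T(\theta)=\theta(z_0)$. The curves $-1+2\exp\{-k(z-z_0)^2\}$ converge to $-1$ in $\|\cdot\|_1$, so $R=1$. No estimator guarantees a smaller asymptotic error than the constant 0.

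Combined with a classical argument of the type used by Le Cam and Schwartz (1960), Theorem 3 describes exactly what randomization adds.

**Corollary 1 (The Value of Randomization).** Let $\Theta$ be uniformly bounded. An estimand is estimable over the laws in $\mathcal P_*(\Theta)$ with $e\equiv1$ if and only if it is the pointwise limit of a sequence of estimands that are estimable over $\mathcal P_*(\Theta)$.

## 5. Application to Local Causal Effects

### 5.1. Estimability of the ACDE

By concavity, either $\omega(t)/t$ is bounded or it tends to infinity as $t\downarrow0$. We call $\omega$ *Lipschitz* in the first case.

**Corollary 2 (The Lipschitz Threshold).** The ACDE is estimable over $\mathcal P_\omega(C^1[0,1])$ if and only if $\omega$ is Lipschitz. If $\omega$ is not Lipschitz, the following also hold.

(a) For $\Theta=\{\theta\in C^1:\underline\delta\le\theta'\le\bar\delta\}$, the smallest guaranteed asymptotic error is $(\bar\delta-\underline\delta)/2$. It is attained by reporting the midpoint and ignoring the data.

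(b) Suppose $\hat\delta_N$ is consistent whenever $X$ is uniform on $[0,1]^d$ and $e,\mu$ are infinitely differentiable on the closed cube $[0,1]^{d+1}$. Then there is a single law in $\mathcal P_\omega(C^1[0,1])$ under which every individual curve $Y(\cdot)$ is constant, but $\hat\delta_N\xrightarrow{p}1$ along a subsequence. Under this law, $X$ is uniform, $e$ and $\mu$ are continuous, and $0.9\le e\le1.1$.

These statements cover all estimators, including matching with any data-driven hyperparameters. They do not contradict the consistency theorem of Bong and Lee, which assumes a regression that is Lipschitz in $x$. They show that its Lipschitz condition cannot be relaxed to continuity.

### 5.2. Universal Consistency of the Matching Estimator

Let $i_1$ and $i_2$ be the Euclidean nearest neighbors of individual $i$ among those with exposure in
$$I_1=[z_0-\eta,z_0-\kappa\eta]\quad\text{and}\quad I_2=[z_0+\kappa\eta,z_0+\eta],$$
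respectively. The estimator of Bong and Lee is
$$\hat\delta(z_0)=\frac1N\sum_{i=1}^N\frac{Y_{i_2}-Y_{i_1}}{Z_{i_2}-Z_{i_1}},$$
which we set to 0 if either window is empty.

**Theorem 4 (Universal Consistency).** Suppose Assumptions 1–5 hold with a Lipschitz modulus, and $X$ has a density on $\mathbb R^d$. If $\kappa\in(0,1)$ is fixed, $\eta\to0$, and $N\eta^3\to\infty$, then $\hat\delta(z_0)\xrightarrow{p}\delta(z_0)$.

The conditions on the caliper do not involve $d$, and neither $e$ nor $\mu$ needs to be continuous in $x$. So, for covariates with a density and an unrestricted ERF, this estimator succeeds for every modulus for which any estimator does. The matching discrepancy is divided by $\eta$, but a Lipschitz GPS makes its sign symmetric up to an error of order $\eta$, and the two factors cancel.

### 5.3. Other Estimands

Table 1 lists further consequences. Its last row is the onset level $\sup\{z:\theta\text{ is constant on }[0,z]\}$, which formalizes the threshold sought in the simulations of Bong and Lee.

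**Table 1.** Existence of a consistent estimator under Assumptions 1–4. In every row, $\Theta$ is restricted to curves with $|\theta|\le1$.

| Estimand | Overlap alone | Non-Lipschitz $\omega$ | Lipschitz $\omega$ | $e\equiv1$ |
|---|---|---|---|---|
| $\int\theta\pi$, for a bounded weight $\pi$ | Yes | Yes | Yes | Yes |
| $\theta(z_0)$ | No | Yes | Yes | Yes |
| ACDE, for all curves, monotone curves, or polynomials of unknown degree | No | No | Yes | Yes |
| ACDE, for convex curves or a known bound on $\lvert\theta''\rvert$ | Yes | Yes | Yes | Yes |
| Onset level | No | No | No | Yes |

## 6. Conclusion

Identification and estimation separate when the exposure is continuous. In the models considered here, the gap between them is measured exactly by a sensitivity analysis as the hidden bias vanishes. Such an analysis is therefore informative even for an investigator who is sure that every confounder has been measured. For the ACDE, a Lipschitz GPS, a convex ERF, or a known curvature bound each removes the need for smoothness in the covariates. Monotonicity and unquantified smoothness of the ERF do not.

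The results have several limitations. They concern consistency and give no rates. The failures occur along subsequences of sample sizes, and they use the absence of a known uniform modulus of continuity in the covariates. We have also treated only bounded outcomes and functionals of the population mean curve. Whether the identity extends to counterfactual distributions or time-varying exposures remains open.

# Supplementary Materials

Throughout, $C$ is a finite constant that may change from line to line, and $\mathrm{TV}$ is the total variation distance.

## S.1 Proof of Theorem 1

*Proof.* For $v\in\mathbb R^{K+1}$, let $Iv$ be the linear interpolant of the points $(j/K,v_j)$. If $V$ is uniform on $[0,1)$, then $Iv(z)=\mathbb E\,v_{\lfloor Kz+V\rfloor}$. For $z<z'$, the difference $\lfloor Kz'+V\rfloor-\lfloor Kz+V\rfloor$ is nonnegative with mean $K(z'-z)$. Jensen's inequality therefore gives the first of the bounds
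$$\|Iv\|_\omega\le\max_j|v_j|+\max_{j\ne l}\frac{|v_j-v_l|}{\omega(|j-l|/K)},\qquad\|Iv\|_1\le\frac1K\sum_j|v_j|.\tag{S.1}$$
The second is immediate. In particular, $\|Iv\|_\omega\le3\max_j|v_j|/\omega(1/K)$.

Let $b=1/(K+1)$. Let $\theta_j$, $\mu_j(x)$, and $e_j(x)$ be the averages of $\theta$, $\mu$, and $e$ over $z\in\mathcal Z_j$. A bar denotes conditional expectation given the cell of $\Pi_K$ containing $X$. Put $w_j=e_j/\bar e_j$ and $\rho_j=\mu_j-\bar\mu_j$, so that $\bar w_j=1$ and $\bar\rho_j=0$.

For a cell $A$ of probability $p_A>0$, let $m_{Aj}=\mathbb E[Y\mid X\in A,Z\in\mathcal Z_j]$. By (1),
$$\sum_Ap_Am_{Aj}=\mathbb E\Bigl[\frac1{b\bar e_j}\int_{\mathcal Z_j}\mu e\,dz\Bigr]=\theta_j+r_j+s_j,$$
where
$$r_j=\mathbb E[\rho_jw_j]=\mathbb E[\rho_j(w_j-1)],\qquad s_j=\mathbb E\Bigl[\frac1{b\bar e_j}\int_{\mathcal Z_j}(\mu-\mu_j)e\,dz\Bigr].$$
We treat the sampling error and these three terms in turn.

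*Sampling error.* The number $n_{Aj}$ of individuals in $A\times\mathcal Z_j$ is binomial with success probability at least $p_A\zeta b$. Their mean outcome has mean squared error at most
$$2L^2\,\mathbb E(n_{Aj}+1)^{-1}\le 2L^2/(Np_A\zeta b).$$
The sample proportion of $A$ has variance at most $p_A/N$. Since $\sum_A\sqrt{p_A}\le\sqrt K$, we get $\mathbb E|\hat\theta_j-\sum_Ap_Am_{Aj}|\le CK/\sqrt N$. The maximum over $j$ is thus $O_p(K^2/\sqrt N)=o_p(1/K)$. By (S.1), this is negligible in both norms.

*The terms $\theta_j$.* Their interpolant converges uniformly to $\theta$. Its slope on $[j/K,(j+1)/K]$ is $Kb\,\theta'(z^*)$ for some $z^*$ in the closure of $\mathcal Z_j\cup\mathcal Z_{j+1}$. The slopes converge uniformly to $\theta'$, so the interpolant converges in both norms.

*The terms $s_j$.* We always have $|s_j|\le Lb$. Under Assumption 5, replacing $e$ by $e-e_j$ in the integral gives $|s_j|\le LbM\omega(b)/\zeta=o\{\omega(1/K)\}$.

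*The terms $r_j$.* By martingale convergence, $\mathbb E|\mu(z,X)-\bar\mu(z,X)|\to0$ for each $z$. The difference is $2L$-Lipschitz in $z$, so
$$\Delta:=\mathbb E\sup_z|\mu(z,X)-\bar\mu(z,X)|\to0.$$
Since $b\sum_jw_j\le1/\zeta$, we have $b\sum_j|r_j|\le\Delta/\zeta$. This proves convergence in $\|\cdot\|_1$.

Under Assumption 5, $w_j\le C$ and $|w_j-w_l|\le C\omega(|j-l|/K)$. Hence $|r_j|\le C\Delta$, which suffices if $\omega(0+)>0$. If $\omega(0+)=0$, then $e$ is equicontinuous in $z$, and the same martingale argument gives $\Delta':=\max_l\mathbb E|w_l-1|\to0$. Then
$$|r_j-r_l|\le\mathbb E|\rho_j||w_j-w_l|+\mathbb E|\rho_j-\rho_l||w_l-1|\le(C\Delta+2L\Delta')\,\omega(|j-l|/K),$$
and (S.1) completes the proof. $\square$

## S.2 Construction of Confounders

### S.2.1 Canonical Laws

Fix $B>0$. For $|m|\le B/6$, the density $(1+3my/B^2)/(2B)$ on $[-B,B]$ has mean $m$ and is at least $1/(4B)$. Let $F_m$ be its distribution function. By implicit differentiation, $F_m^{-1}(v)$ is continuously differentiable in $m$, with derivative in $[0,3]$.

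Let $e$ be a GPS bounded away from zero. Let $\mu$ be continuously differentiable in $z$, with bounded derivative and $|\mu|\le B/6$. Take $X$ uniform on $[0,1]^d$, draw $Z$ from $e(\cdot,X)$, and set $Y(z)=F^{-1}_{\mu(z,X)}(V)$ for an independent uniform $V$. Then Assumptions 1–4 hold. We call the observed law *canonical* and denote it by $P[e,\mu]$. Its density,
$$\{e(z,x)+3y\,e(z,x)\mu(z,x)/B^2\}/(2B),\tag{S.2}$$
is linear in the pair $(e,e\mu)$.

### S.2.2 A Hidden Confounder with a Prescribed Bias

Given $(e,\mu)$, a function $g(z,x)$, and $a>0$, put $G=ge$ and $c(x)=\int_0^1G(z,x)\,dz$. With $\xi_1=\sqrt2\cos2\pi u$ and $\xi_2=\sqrt2\cos2\pi(2u+z)$, define
$$\tilde e=e+a^{-1}\{(G-c)\xi_1+c\,\xi_2\},\qquad\tilde\mu=\mu+a(\xi_1+\xi_2).\tag{S.3}$$

**Lemma S.1 (Prescribed Bias).** With all integrals over $[0,1]$,
$$\int\tilde e\,dz=1,\quad\int\tilde e\,du=e,\quad\int\tilde\mu\,du=\mu,\quad\int\tilde e\tilde\mu\,du=e(\mu+g).$$
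For each $(x,u)$, we also have $|\tilde\mu-\mu|\le3a$, $|\partial_z(\tilde\mu-\mu)|\le9a$, and $\|\tilde e-e\|_\omega\le C\|g\|_\omega\|e\|_\omega/a$ with an absolute constant $C$. If $c\equiv0$, these statements remain true when $\xi_2$ is dropped.

*Proof.* For each $z$, the functions $1,\xi_1,\xi_2$ are orthonormal in $u$. Also, $G-c$ and $\xi_2$ integrate to zero in $z$. This gives the identities. The bounds follow from (S.3) and the submultiplicativity of $\|\cdot\|_\omega$. $\square$

Suppose that $\tilde e$ is bounded away from zero, $|\tilde\mu|\le B/6$, and $U$ is an independent uniform variable that is not observed. By (S.2), the observed law is then $P[e,\mu+g]$, while the true ERF is still that of $P[e,\mu]$.

### S.2.3 Moving the Confounder into a Measured Covariate

Write $x^1$ for the first coordinate of $x$.

**Lemma S.2 (Concealment).** Let $f(z,y\mid x,u)$ be a Borel conditional density that is 1-periodic and Riemann integrable in $u$. With $X$ uniform on $[0,1]^d$, let $P_\nu$ have conditional density $f(z,y\mid x,\nu x^1)$, and let $Q$ have conditional density $\int_0^1f\,du$. For all positive integers $n,N$ and every event $E$,
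$$\sup_{\nu\in\{n,2n,\dots\}}P_\nu^N(E)\ge Q^N(E).$$

*Proof.* For almost every sample, the numbers $1,nx_1^1,\dots,nx_N^1$ are linearly independent over the rationals. By Weyl's theorem (Kuipers and Niederreiter, 1974, Chapter 1), the multiples of $(nx_1^1,\dots,nx_N^1)$ are then equidistributed modulo 1. Hence, as $k\to\infty$,
$$\frac1k\sum_{l=1}^k\prod_{i=1}^Nf(z_i,y_i\mid x_i,lnx_i^1)\longrightarrow\prod_{i=1}^N\int_0^1f(z_i,y_i\mid x_i,u)\,du.$$
Integrate over $E$ and apply Fatou's lemma. $\square$

**Lemma S.3 (Imitation).** Let $\theta,\theta_1,\theta_2,\dots\in\Theta$, and suppose that one of the following holds:

(i) $\mathcal P=\mathcal P_\omega(\Theta)$ and $\|\theta_k-\theta\|_\omega\to0$;

(ii) $\mathcal P=\mathcal P_*(\Theta)$, $\Theta$ is uniformly bounded, and $\|\theta_k-\theta\|_1\to0$.

Let $E_N$ be events such that $Q^N(E_N)\to1$ for every $Q\in\mathcal P$ whose ERF is one of the $\theta_k$. Then there is $P\in\mathcal P$ with ERF $\theta$ and $\limsup_NP^N(E_N)=1$. In case (i), $\mathcal P$ may be replaced by either of the two submodels in Theorem 2.

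*Proof of (i).* Take $B=6(\sup|\theta|+2)$, $(e_0,\mu_0)=(1,\theta)$, and $N_0=1$. We construct increasing integers $N_j$ and continuous pairs $(e_j,\mu_j)$, each with ERF $\theta$. With $a_j=2^{-j}/(10N_{j-1})$, they will satisfy
$$\sup_x\|e_j-e_{j-1}\|_\omega\le a_j,\qquad|\mu_j-\mu_{j-1}|\le3a_j,\qquad|\partial_z(\mu_j-\mu_{j-1})|\le9a_j.\tag{S.4}$$
Since $\sum_ja_j\le0.1$, this keeps $\|e_j-1\|_\omega\le0.1$ and $|\mu_j-\theta|\le0.3$.

At stage $j$, apply (S.3) to $(e_{j-1},\mu_{j-1})$ with $a=a_j$ and $g=\theta_k-\theta$. By Lemma S.1, we can take $k$ so large that $|g|\le1$ and $\|\tilde e-e_{j-1}\|_\omega\le a_j$ for all $(x,u)$. Averaging over $u$ gives the law $Q_j=P[e_{j-1},\mu_{j-1}+g]$. It belongs to $\mathcal P$ and has ERF $\theta_k$. Choose $N_j>N_{j-1}$ with $Q_j^{N_j}(E_{N_j})>1-1/j$.

By Lemma S.2, there is a positive integer $\nu$ such that substituting $u=\nu x^1$ in $(\tilde e,\tilde\mu)$ gives a pair $(e_j,\mu_j)$ whose law $P_j=P[e_j,\mu_j]$ satisfies
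$$P_j^{N_j}(E_{N_j})>1-1/j.\tag{S.5}$$
This pair is continuous and satisfies (S.4). Its ERF is $\theta$, because both cosines integrate to zero in $x^1$.

By (S.4), the functions $e_j$, $\mu_j$, and $\partial_z\mu_j$ converge uniformly. The limit is a continuous pair $(e,\mu)$ with $\|e-1\|_\omega\le0.1$ and ERF $\theta$. Thus $P=P[e,\mu]$ belongs to $\mathcal P$. Since $B\ge12$, (S.2) and (S.4) give $\mathrm{TV}(P_j,P_{j-1})\le2a_j$. Therefore
$$\mathrm{TV}(P^{N_j},P_j^{N_j})\le2N_j\sum_{l>j}a_l\le2^{-j},$$
and (S.5) yields $P^{N_j}(E_{N_j})\to1$. All the laws used lie in the first submodel.

For the second submodel, we localize stage $j$. Choose an integer $n$ and a smooth probability density $\psi$ such that $\chi=\mathbb I_{[0,1/n]}*\psi$ is supported in $(2^{-j},2^{1-j})$. In (S.3), multiply both $\xi_1$ and $\xi_2$ by $\chi(x^1)$, and take $g=(\theta_k-\theta)/\int\chi^2$. Since $0\le\chi\le1$, the bounds are unchanged. The regression of $Q_j$ becomes $\mu_{j-1}+\chi^2g$, so its ERF is again $\theta_k$.

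Take $\nu$ to be a multiple of $n$. The Fourier coefficients of $\chi$ vanish at $\nu$ and $2\nu$, so $P_j$ still has ERF $\theta$. Only finitely many stages act on any compact subset of $(0,1)^d$. Hence all pairs, including the limit, are infinitely differentiable in $x$ on the open cube. Finally, apply the normal quantile function to each covariate.

*Proof of (ii).* After rescaling the outcome, we may assume that all curves in $\Theta$ are bounded by 1. Take $B=2000$, $(e_0,\mu_0)=(1,\theta)$, and $N_0=1$. We maintain a set $O_j\subset[0,1)$ such that $(e_j,\mu_j)=(1,\theta)$ whenever $x^1\in O_j$. It will be a finite union of intervals with rational endpoints and total length at least $1/2$, starting from $O_0=[0,1)$.

At stage $j$, put $t=t_j=2^{-j-1}/N_{j-1}$ and $g=(\theta_k-\theta)/|O_{j-1}|$. Take $k$ so large that $\|g\|_1\le t$, and note that $|g|\le4$. Define
$$h=1+\frac{|g|-\|g\|_1}{2t},\qquad g^*=g\,\frac{1-t+th}{th}.$$
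Then $h$ is a density with $h\ge1/2+|g|/(2t)$, and so $|g^*|\le6$. Apply (S.3) to the pair $(h,\theta)$ with bias $g^*$ and $a=100$. Here $|G|\le6h$ and $|c|\le6\le12h$. Hence $|\tilde e-h|\le h/2$, which gives $\tilde e\ge1/4$. Also, $|\tilde\mu|\le301\le B/6$.

For $x^1\in O_{j-1}$ and $u\in[0,t)$, use the pair $(\tilde e,\tilde\mu)$ evaluated at $u/t$. For all other $x$ and $u\in[0,1)$, keep $(e_{j-1},\mu_{j-1})$. Extend periodically in $u$. On $O_{j-1}$, averaging over $u$ gives the GPS $1-t+th$ and the regression
$$\frac{(1-t)\theta+th(\theta+g^*)}{1-t+th}=\theta+g.$$
The averaged law $Q_j$ is therefore canonical with ERF $\theta_k$.

Choose $N_j$ as before. Apply Lemma S.2, with $n$ a common denominator of the endpoints of $O_{j-1}$, to obtain $\nu$ and a law $P_j$ satisfying (S.5). Given $X^1\in O_{j-1}$, the variable $\nu X^1\bmod1$ is uniform, so $P_j$ has ERF $\theta$. Set
$$O_j=\{s\in O_{j-1}:\nu s\bmod1\ge t\}.$$
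This set has the required form, and $|O_j|\ge1-\sum_lt_l\ge1/2$.

Each $x$ is modified at most once, so the pairs converge pointwise. The limit satisfies $e\ge1/4$, $|\mu|\le301$, and $|\partial_z\mu|\le\sup|\theta'|+900$. Its ERF is $\theta$ by bounded convergence, so its canonical law $P$ belongs to $\mathcal P$. Finally, $\mathrm{TV}(P^{N_j},P_j^{N_j})\le N_j\sum_{l>j}t_l\le2^{-j}$, and (S.5) gives the conclusion. $\square$

## S.3 Proofs of Theorems 2 and 3

*Proof.* We prove both theorems together. Write $\|\cdot\|$, $R$, $S$, and $J$ for the relevant norm and quantities.

*Step 1: $R\ge J/2$.* Suppose that $\sup_P\operatorname{err}(\hat T,P)<r<J/2$. There are curves $\theta_k\to\theta$ in $\Theta$ with $|T(\theta_k)-T(\theta)|>2r$. Let $E_N=\{|\hat T_N-T(\theta)|>r\}$. Its probability tends to 1 under every law in the model with ERF $\theta_k$, and to 0 under every law with ERF $\theta$. This contradicts Lemma S.3. The same argument applies to the two submodels.

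*Step 2: $R\le J/2$, with attainment.* Assume $J<\infty$. For $\theta\in\Theta$, $r\ge0$, and a Lipschitz curve $v$, define
$$\phi_\theta(r)=\inf_{r'>r}\ \sup\{|T(\vartheta)-T(\theta)|:\vartheta\in\Theta,\ \|\vartheta-\theta\|\le r'\},$$
$$q_\theta(v)=J/2+\{\phi_\theta(2\|v-\theta\|)-J\}_+\in[0,\infty].$$
Take $\theta,\vartheta\in\Theta$ with $\|v-\vartheta\|\le\|v-\theta\|$. Then $\|\vartheta-\theta\|\le2\|v-\theta\|$, so
$$|T(\vartheta)-T(\theta)|\le\phi_\theta(2\|v-\theta\|)\le q_\theta(v)+q_\vartheta(v).$$
Thus the closed intervals $T(\theta)\pm q_\theta(v)$ intersect pairwise. Each is compact or the whole line, so all of them have a common point. Let $\Psi(v)$ be the common point nearest to zero.

The function $\phi_\theta$ is nondecreasing and right-continuous, so $q_\theta$ is upper semicontinuous. The endpoints $\sup_\theta\{T(\theta)-q_\theta\}$ and $\inf_\theta\{T(\theta)+q_\theta\}$ of the intersection are therefore semicontinuous, and $\Psi$ is Borel.

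For every $\theta\in\Theta$, we have $|\Psi(\hat\theta)-T(\theta)|\le q_\theta(\hat\theta)$. Since $\phi_\theta(0)\le J$, Theorem 1 gives $q_\theta(\hat\theta)\xrightarrow{p}J/2$ under every law in the model with ERF $\theta$. So $\Psi(\hat\theta)$ has asymptotic error at most $J/2$.

*Step 3: $S\le J$.* Consider an explanation of $P$, and put $w=\tilde e/\mathbb E[\tilde e\mid X]$. The denominator is a version of the observed GPS. Bayes' rule and (1) give $\theta_P(z)=\mathbb E[\tilde\mu w]$ for almost every $z$, where the expectation is over $(X,U)$. Since $\mathbb Ew=1$,
$$\theta_P(z)-\tilde\theta(z)=\mathbb E\bigl[\{\tilde\mu(z,X,U)-\tilde\theta(z)\}\{w(z,X,U)-1\}\bigr]\quad\text{for almost every }z.\tag{S.6}$$

Under (3), this gives $\|\theta_P-\tilde\theta\|_1\le\Lambda\varepsilon/\zeta$.

Under (2), clear the denominator in the odds ratio bound. Integrating over $z'$ gives $\tilde e(z,x,u)\le\Gamma\tilde e(z,x,u')$, so $1/\Gamma\le w\le\Gamma$. Integrating over $u'$ instead gives
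$$|\log w(z,x,u)-\log w(z',x,u)|\le\omega(|z-z'|)\log\Gamma.$$
Hence $\|w-1\|_\omega\le\Gamma-1+\Gamma\log\Gamma\le\Gamma^2-1$. The left side of (S.6) is continuous, and $\omega$ is continuous on $(0,1]$, so the exceptional null set can be ignored. We obtain $\|\theta_P-\tilde\theta\|_\omega\le\Lambda(\Gamma^2-1)$.

In both cases the bound tends to zero uniformly over explanations, which proves $S\le J$.

*Step 4: $S\ge J$.* Let $\theta_k\to\theta$ in $\Theta$. Choose the scaling and $B$ as in the corresponding part of Lemma S.3, and let $P=P[1,\theta]$. Apply (S.3) to the pair $(1,\theta_k)$ with $g=\theta-\theta_k$, and let $U$ be uniform and independent of $X$.

For Theorem 2, take $a=0.1$. Then $\|\tilde\mu-\theta_k\|_\omega\le2$, and $\|\tilde e-1\|_\omega\to0$ uniformly in $u$. For large $k$, condition (2) thus holds with $\Lambda=2$ and some $\Gamma_k\to1$.

For Theorem 3, take $a=100$. Since $|g|\le2$, we have $\tilde e\ge1/2$ and $\int|\tilde e-1|\,dz\le\|g\|_1$. Condition (3) thus holds with $\Lambda=300$ and $\varepsilon_k=\|g\|_1\to0$.

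In both cases, Lemma S.1 shows that for large $k$ we have an explanation of the same law $P$, with true ERF $\theta_k$. Therefore $S\ge\limsup_k|T(\theta_k)-T(\theta)|$. Taking the supremum over all such sequences gives $S\ge J$.

Finally, $J=0$ exactly when $T$ is continuous. Since the infimum in $R$ is attained, $R=0$ exactly when $T$ is estimable. $\square$

## S.4 Proof of Corollary 1

*Proof.* By Theorem 3, it suffices to consider pointwise limits of $\|\cdot\|_1$-continuous estimands.

Suppose $\hat T_N$ is consistent when $e\equiv1$. Fix $B$ large enough for all of $\Theta$, and put
$$T_N(\theta)=\tan\mathbb E_{P[1,\theta]^N}[\arctan\hat T_N].$$
By (S.2), $\mathrm{TV}(P[1,\theta],P[1,\vartheta])\le C\|\theta-\vartheta\|_1$, so each $T_N$ is continuous. Consistency gives $T_N\to T$ pointwise.

Conversely, let continuous estimands $T_n$ converge pointwise to $T$. When $e\equiv1$, the terms $r_j$ and $s_j$ in Section S.1 vanish, so $\|\hat\theta-\theta\|_1=O_p(1/K)$. For each $k$, the sets
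$$\Theta_{m,k}=\{\vartheta\in\Theta:|T_n(\vartheta)-T_m(\vartheta)|\le1/k\text{ for all }n\ge m\},\qquad m\ge1,$$
are closed in $\Theta$ and cover it. Let $\hat m$ be the least $m$ for which $\Theta_{m,k}$ is within distance $K^{-1/2}$ of $\hat\theta$, or 1 if there is none. With probability tending to 1, $\hat m$ is the least $m$ such that $\theta\in\Theta_{m,k}$. Estimating $T_{\hat m}$ by Theorem 3 therefore gives an estimator $\hat T^{(k)}$ of $T$ with asymptotic error at most $1/k$.

Now take the largest $k\le N$ for which the closed intervals $\hat T^{(l)}\pm2/l$, $l\le k$, have a common point, and report the midpoint of their intersection. For each fixed $k$, the first $k$ intervals contain $T(\theta)$ with probability tending to 1. On that event, the reported value is within $4/k$ of $T(\theta)$. So this estimator is consistent. $\square$

## S.5 Proof of Corollary 2 and Table 1

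*Proof of Corollary 2.* If $\omega$ is Lipschitz, then $|g'(z_0)|\le C\|g\|_\omega$, so the ACDE is continuous and Theorem 2 applies.

Otherwise, let $g_\eta(z)=\eta\tanh\{(z-z_0)/\eta\}$. Then $0\le g_\eta'\le1$, $g'_\eta(z_0)=1$, and $|g_\eta(z)-g_\eta(z')|\le\min(|z-z'|,2\eta)$. Both $\omega(t)$ and $t/\omega(t)$ are nondecreasing, so
$$\|g_\eta\|_\omega\le\eta+2\eta/\omega(2\eta)\to0.$$
The ACDE is thus discontinuous at the zero curve, and it is not estimable.

For (a), the curves $\underline\delta z+(\bar\delta-\underline\delta)g_\eta(z)$ lie in $\Theta$ and converge to $\underline\delta z$. Hence $J_\omega=\bar\delta-\underline\delta$.

For (b), repeat the first construction in the proof of Lemma S.3(i), with $\theta=0$. At stage $j$, use
$$g(z,x)=g_\eta(z)-\int_0^1g_\eta(s)e_{j-1}(s,x)\,ds$$
with $\eta$ sufficiently small. Then $\|g(\cdot,x)\|_\omega\le2\|g_\eta\|_\omega$ and $c\equiv0$, so we may drop $\xi_2$.

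Each $Q_j$ now has an infinitely differentiable GPS and regression, and its ACDE is 1. We can therefore use the event $\{|\hat\delta_{N_j}-1|\le1/j\}$ at stage $j$. None of the $\mu_j$ depends on $z$. The limit $\mu$ does not either, so the canonical potential outcomes are constant in $z$. $\square$

*Verification of Table 1.* The first three columns follow from Theorems 2 and 3.

- The first row is continuous in all the norms.
- The second row is continuous in every $\|\cdot\|_\omega$. Its discontinuity in $\|\cdot\|_1$ was shown in Section 4.3.
- For the third row, use the monotone curves $g_\eta$, or polynomials within $\eta$ of them in the $C^1$ norm.
- For the fourth row, uniformly bounded convex curves are equi-Lipschitz on compact subsets of $(0,1)$. Convergence in $\|\cdot\|_1$ is thus locally uniform, and squeezing between difference quotients gives convergence of the derivatives at $z_0$. Under a known curvature bound, the class is relatively compact in $C^1$ by the Arzelà–Ascoli theorem, with the same conclusion.
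- For the fifth row, the curves $z^2/k$ have onset level 0. They converge in $C^1$ to the zero curve, whose onset level is 1.

The last column follows from Corollary 1. The value $\theta(z_0)$ is a limit of local averages. The ACDE is the limit of $\eta^{-2}\int_0^\eta\{\theta(z_0+t)-\theta(z_0-t)\}\,dt$. The onset level is the limit, as $n\to\infty$, of
$$\int_0^1\exp\Bigl\{-n\int_0^z\!\!\int_0^z|\theta(s)-\theta(t)|\,ds\,dt\Bigr\}\,dz.$$
All these approximations are continuous in $\|\cdot\|_1$. $\square$

## S.6 Proof of Theorem 4

*Proof.* Since $X$ has a density, there are almost surely no ties in the matching. Let $W=\{j:Z_j\in I_1\cup I_2\}$, and let $\mathcal G$ be generated by $W$ and all the covariates. Given $\mathcal G$, the pairs $(Z_j,Y_j)$, $j\in W$, are independent. By Assumptions 3 and 5, there is a constant $c_0$ with
$$|\log e(z,x)-\log e(2z_0-z,x)|\le c_0\eta,\qquad z\in I_1\cup I_2.\tag{S.7}$$
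So, for large $N$, each member of $W$ lies in either given window with conditional probability at most $2/3$.

Both windows are occupied with probability tending to 1. When one is empty, we set all expressions involving matches to zero.

*Step 1: A cone bound.* For $j\in W$, let $n_{ij}$ be the number of members of $W$ that are strictly closer to $X_i$ than $X_j$ is. Put $\lambda=\sqrt{2/3}$, and let $V_j=\sum_i\lambda^{n_{ij}}$ for $j\in W$ and $V_j=0$ otherwise. We claim that
$$\mathbb E[V_j\mid X_1,\dots,X_N]\le C,\qquad\mathbb E[V_j^2\mid X_1,\dots,X_N]\le C/\eta.\tag{S.8}$$

Following Stone (1977), partition $\mathbb R^d\setminus\{X_j\}$ into a fixed number $c_d$ of cones with apex $X_j$ and angular diameter less than $\pi/3$. Suppose $i$ is the $t$th closest individual to $X_j$ within one cone. Then the first $t$ individuals in that cone are all strictly closer to $X_i$ than $X_j$ is.

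Given the covariates, memberships in $W$ are independent, with probabilities between $p=2\zeta(1-\kappa)\eta$ and $2M\eta$. Given also that $j\in W$, the mean of $\lambda^{2n_{ij}}$ is thus at most $(1-p/3)^t$. By Minkowski's inequality, the corresponding conditional $L^2$ norm of $V_j$ is at most
$$1+c_d\sum_{t\ge1}(1-p/3)^{t/2}\le C/\eta.$$
Since $j\in W$ has probability at most $2M\eta$, this proves (S.8).

Let $F_{ij}$ be the event that the $n_{ij}$ closer members of $W$ all lie in a single window, which holds trivially if $n_{ij}=0$. Then $\mathbb P(F_{ij}\mid\mathcal G)\le2\lambda^{2n_{ij}}$. Outside $F_{ij}$, individual $j$ is not a match of $i$, whatever the value of $(Z_j,Y_j)$.

*Step 2: Matched covariates.* For measurable $h\ge0$, exchangeability and (S.8) give
$$\mathbb E[h(X_{i_1})+h(X_{i_2})]\le\frac2N\sum_j\mathbb E[V_jh(X_j)]\le C\,\mathbb Eh(X).\tag{S.9}$$
Almost surely, every ball centered at $X_i$ has positive probability. Since $N\eta\to\infty$, it follows that $X_{i_k}-X_i\xrightarrow{p}0$ for $k=1,2$. Approximating in $L^1$ by bounded uniformly continuous functions and using (S.9), we obtain
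$$\mathbb E|h(X_{i_k})-h(X_i)|\to0\quad\text{for every bounded measurable }h.\tag{S.10}$$

*Step 3: Conditional variance.* Resampling $(Z_j,Y_j)$ given $\mathcal G$, for $j\in W$, changes $\hat\delta(z_0)$ by at most $2L(N\kappa\eta)^{-1}\sum_i\mathbb I(F_{ij})$. By Minkowski's inequality, the conditional $L^2$ norm of this change is at most $CV_j/(N\eta)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance by half the sum of the mean squared changes. Hence
$$\mathbb E\,\mathbb V[\hat\delta(z_0)\mid\mathcal G]\le\frac C{N^2\eta^2}\sum_j\mathbb EV_j^2\le\frac C{N\eta^3}\to0.$$

*Step 4: Conditional mean.* Put $m(x)=\mu(z_0,x)$ and $\tau(x)=\partial_z\mu(z_0,x)$. The matches do not depend on the outcomes, so (1) gives
$$\mathbb E[\hat\delta(z_0)\mid\mathcal G]=\frac1N\sum_i\mathbb E[A_i+D_i\mid\mathcal G],\qquad D_i=\frac{m(X_{i_2})-m(X_{i_1})}{Z_{i_2}-Z_{i_1}}.$$
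Here $A_i$ is a convex combination of the two quotients $\{\mu(Z_{i_k},X_{i_k})-m(X_{i_k})\}/(Z_{i_k}-z_0)$.

The $k$th quotient differs from $\tau(X_{i_k})$ by at most $h_\eta(X_{i_k})$, where
$$h_\eta(x)=\sup_{|z-z_0|\le\eta}|\partial_z\mu(z,x)-\tau(x)|.$$
Bounded convergence gives $\mathbb Eh_\eta(X)\to0$. By (S.9) and (S.10), $\mathbb E|A_i-\tau(X_i)|\to0$. The law of large numbers then yields
$$\frac1N\sum_i\mathbb E[A_i\mid\mathcal G]\xrightarrow{p}\mathbb E\tau(X)=\delta(z_0).$$

It remains to control $D_i$. List the members of $W$ by their distance from $X_i$, and let $\sigma$ be the first position by which both windows have appeared. Then $\mathbb P(\sigma=t\mid\mathcal G)\le2(2/3)^{t-1}$.

Given $\mathcal G$, the variable $D_i\mathbb I(\sigma=t)$ depends only on the first $t$ exposures in the list. Reflecting these exposures about $z_0$ preserves the event $\{\sigma=t\}$ and the denominator of $D_i$, and it exchanges $i_1$ and $i_2$. It therefore reverses the sign of $D_i\mathbb I(\sigma=t)$.

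Let $f$ be the conditional density of these $t$ exposures, and let $f^*$ be its reflection. By (S.7), $|\log(f/f^*)|\le c_0t\eta$, and so $|f-f^*|\le c_0t\eta(f+f^*)/2$. Consequently,
$$\bigl|\mathbb E[D_i\mathbb I(\sigma=t)\mid\mathcal G]\bigr|=\frac12\Bigl|\int D_i\mathbb I(\sigma=t)(f-f^*)\Bigr|\le\frac{c_0t\eta}2\,\mathbb E\bigl[|D_i|\mathbb I(\sigma=t)\mid\mathcal G\bigr].$$
The denominator of $D_i$ is at least $2\kappa\eta$. Summing over $t$ gives
$$\mathbb E\bigl|\mathbb E[D_i\mid\mathcal G]\bigr|\le\frac{c_0}{4\kappa}\,\mathbb E\bigl[\sigma\,|m(X_{i_2})-m(X_{i_1})|\bigr].$$
Since $\mathbb E\sigma^2\le C$ and $m$ is bounded, the right side tends to zero by the Cauchy–Schwarz inequality and (S.10). Thus $\mathbb E[\hat\delta(z_0)\mid\mathcal G]\xrightarrow{p}\delta(z_0)$, and Step 3 completes the proof. $\square$
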